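# Where the central descent method converges in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central descent method of Oliveira and Takahashi takes steps of prescribed lengths $\alpha_k$ along a scale-invariant descent direction, and is known to approach critical conditions along a subsequence. We ask which efficient point it selects for $m$ strongly convex objectives on $\mathbb R^n$. When $\sum\alpha_k^2=\infty$, we prove that the iterates drift along the efficient set according to an explicit law, which worsens the objectives whose level sets are more curved than average. If the objectives are distances to $m$ points, every infinite run with up-to-date gradients converges to the center of their smallest enclosing ball, although the method never uses a distance. For two objectives in the plane, such runs accumulate only where the two level curves have equal curvature. The incremental version behaves differently: in the plane its outdated gradients cancel the drift, and $\sum\alpha_k^3<\infty$ suffices for convergence under a non-degeneracy condition. Finally, every smooth vector field occurs as a drift, and with three strongly convex objectives both versions can fail to converge.

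## 1 Introduction

We study the points returned by a descent method for $F(x)=[f_1(x),\dots,f_m(x)]^T$, where $m\ge2$. Throughout, each $f_i:\mathbb R^n\to\mathbb R$ is of class $C^\infty$ with $\ell I\preceq\nabla^2f_i\preceq LI$ for some $\ell>0$, and the minimizers $a_i$ of the $f_i$ are not all equal. A point is *critical* if no direction has a negative inner product with all the gradients [4]. Under our assumptions the critical points are exactly the efficient points, and they form a compact set $P$.

Write $u_i=\nabla f_i/\|\nabla f_i\|$. The *central descent direction* $V_c(x)$ of [12] is the shortest vector $V$ with $u_i(x)^TV\le-1$ for all $i$. Let $w(x)$ be the point of least norm in $\operatorname{conv}\{u_1(x),\dots,u_m(x)\}$, and let $\sigma(x)=\|w(x)\|$. Then
$$u_i^Tw\ge\sigma^2,\quad\text{with equality if }u_i\text{ has positive weight in }w.\tag{1}$$
Every feasible $V$ satisfies $w^TV\le-1$, so $V_c=-w/\sigma^2$ outside $P$. The method can therefore be written as follows, with $k(i)$ denoting the latest iteration, up to $k$, at which $\nabla f_i$ was evaluated.

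> **Algorithm 1: Central descent**
> 1. Choose an index $k_0\ge1$ and a point $x_{k_0}$, and evaluate all gradients there.
> 2. For $k=k_0,k_0+1,\dots$:
>    - evaluate $\nabla f_i(x_k)$ for every $i$ (*full* version), or for $i\equiv k \pmod m$ (*incremental* version), and stop if a gradient is null;
>    - let $\hat w_k$ be the point of least norm in $\operatorname{conv}\{u_i(x_{k(i)})\}_{i}$, and stop if $\hat w_k=0$;
>    - set $d_k=-\hat w_k/\|\hat w_k\|$ and $x_{k+1}=x_k+\alpha_kd_k$.

The incremental version is Algorithm 2 of [12], initialized with true gradients. We assume that the step-sizes are positive and non-increasing, with
$$\alpha_k\to0,\qquad\alpha_{k+1}/\alpha_k\to1,\qquad\textstyle\sum_k\alpha_k=\infty.\tag{2}$$
A larger $k_0$ simply means smaller initial steps. A run is *infinite* if it never stops.

**Problem description.** It is proved in [12] that, for objectives bounded from below, a subsequence of the iterates approaches critical conditions. This leaves open where on the efficient set the iterates go. Three observations suggest that the answer is not obvious.

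**P1.** *The method sees only level sets. Replacing $f_i$ by $g_i\circ f_i$ with $g_i'>0$ changes no run.*

**P2.** *The stream lines of $V_c$ end when they meet $P$, at a point that depends on where they began.*

**P3.** *The iterates need not end there. They can jump back and forth across $P$, and each jump changes the objectives by an amount of order $\alpha_k^2$.*

For the common choice $\alpha_k=1/\sqrt k$, the changes in **P3** are not summable. We therefore ask:

**Q1.** *Does the method prefer some efficient points to others, and which property of the level sets decides this?*

**Q2.** *Does the whole sequence converge, and does the use of outdated gradients change the answer?*

Theorems 3.1 to 3.3 address **Q1**: the deciding property is curvature. Theorems 3.4 and 3.5 address **Q2**. By **P1**, all results carry over to increasing transformations of the objectives.

**Paper layout.** The rest of this section reviews related work. Section 2 describes one iteration near the efficient set. Section 3 contains the main results, and Section 4 discusses their limits. An auxiliary lemma is proved in the appendix.

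### 1.1 On convergence guarantees and implicit bias

The direction $-w$ also appears in Katrutsa et al. [10], with a different normalization and a subsequential guarantee. For convex objectives, multi-objective steepest descent with a line search converges to some efficient point [6]. Rates are known for that method [5] and for broad classes of aggregation rules [8]. The convex results in these works rely on monotone decrease of the objectives, which excludes travel along $P$. We know of no earlier description of the motion of central descent along the efficient set.

The closest results are mono-objective. Arora, Li and Panigrahi [1] show that normalized gradient descent, with small random perturbations, oscillates across a manifold of minimizers and follows a gradient flow that reduces the largest Hessian eigenvalue. Josz [9] studies the selection of flat minima by slowly vanishing normalized steps. We borrow the device of following a projection of the iterates, used in [1] and going back to [11]. We also use the theorem of [1] on quadratic functions, and pass to differential inclusions in the manner of [3].

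The drift found here is of a different kind. It trades one objective against another, it need not be a gradient flow, and it can disappear when gradients are delayed by one iteration. Our theorems require no perturbation of the iterates.

## 2 The central descent direction near the efficient set

The statements of this section hold for both versions. Unless a single run is under discussion, "large $k$" and the symbols $O$ and $o$ are uniform over runs. They are also uniform over any family of step-size sequences for which the two limits in (2) hold uniformly. Note that $\|x_k-x_{k(i)}\|=O(\alpha_k)$.

**Lemma 2.1.**
1. *Every infinite run satisfies $\operatorname{dist}(x_k,P)\to0$. For each $\eta>0$ there is $\delta>0$ such that a run with $\operatorname{dist}(x_k,P)\le\delta$ at some $k\ge1/\delta$ stays within $\eta$ of $P$ afterwards.*
2. *If $\sum\alpha_k^2<\infty$, every infinite run converges to some $x_\infty\in P$, and $f_i(x_\infty)\le f_i(x_{k_0})+mL\sum_{k\ge k_0}\alpha_k^2$ for all $i$.*

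*Proof.* Applying (1) to the stored vectors gives
$$f_i(x_{k+1})-f_i(x_k)\le-\alpha_k\|\hat w_k\|\,\|\nabla f_i(x_{k(i)})\|+L\alpha_k\|x_k-x_{k(i)}\|+\tfrac L2\alpha_k^2.\tag{3}$$
Consider the merit function $\mu(x)=\sup_y\min_i\,(f_i(x)-f_i(y))$ of [13]. It satisfies $\mu(x')-\mu(x)\le\max_i(f_i(x')-f_i(x))$. It is continuous, non-negative and coercive, and it vanishes exactly on $P$.

On $\{\mu\ge\eta\}$, both $\sigma$ and the gradient norms are bounded away from zero. On bounded sets this follows from compactness, and for large $\|x\|$ we have $u_i(x)^Tx/\|x\|\ge\ell/(2L)$. On this set $\|\hat w_k\|\ge\sigma(x_k)-O(\alpha_k)$, so (3) shows that $\mu$ decreases by at least $c_\eta\alpha_k$ for large $k$, with $c_\eta>0$. On the compact set $\{\mu\le\eta\}$, one step changes $\mu$ by $o(1)$. Thus $\{\mu\le2\eta\}$ is invariant for large $k$, and every infinite run enters it. This proves part 1.

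The last two terms of (3) sum to at most $mL\sum_{k\ge k_0}\alpha_k^2$. If this is finite, each $f_i(x_k)$ converges and obeys the stated bound. By strict convexity $F$ is injective on $P$, so the run has only one accumulation point. ∎

For the rest of this section let $n\ge m$. Call $p\in P$ *regular* if no gradient vanishes at $p$, the vectors $u_i(p)$ span a space of dimension $m-1$, and
$$\sum_i\lambda_iu_i(p)=0\quad\text{for some weights }\lambda_i=\lambda_i(p)>0\text{ with }\sum_i\lambda_i=1.$$
Let $T(p)$ be the orthogonal complement of the $u_i(p)$. It is the common tangent space of the level sets. Let $E(p)$ be the orthogonal projector onto it, and define
$$A_i=\frac{\nabla^2f_i}{\|\nabla f_i\|},\qquad A(p)=E(p)\Big(\sum_i\lambda_iA_i(p)\Big)E(p),\qquad\kappa_i(p,v)=v^TA_i(p)v.$$
The operator $A(p)$ is positive definite on $T(p)$. For a unit vector $v\in T(p)$, the number $\kappa_i(p,v)$ is the normal curvature of the $i$-th level set in the direction $v$. When $n=m$, the space $T(p)$ is a line, spanned by a locally smooth unit vector $v(p)$, and we write $\kappa_i(p)=\kappa_i(p,v(p))$.

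The manifold structure in the next lemma is classical; see [7].

**Lemma 2.2.** *Let $p$ be regular. If all the points $x_{k(i)}$ are near $p$, then $\hat w_k$ is a smooth function of them and*
$$u_i(x_{k(i)})^Td_k=-\|\hat w_k\|\quad\text{for all }i.\tag{4}$$
*Its derivative with respect to the $i$-th point, at $(p,\dots,p)$, is $\lambda_iE(p)A_i(p)$. Near $p$, the set $P$ is an $(m-1)$-dimensional manifold of regular points, its tangent space at $q$ is complementary to $T(q)$, and $\operatorname{dist}(x,P)=O(\sigma(x))$.*

*Proof.* The $u_i(p)$ are affinely independent, and the origin has positive barycentric coordinates with respect to them. For nearby vectors, the point of least norm is therefore the projection of the origin onto their affine hull. This gives smoothness and (4).

Differentiate $\hat w^T(u_i-u_j)=0$ where $\hat w=0$. The differences $u_i(p)-u_j(p)$ span $T(p)^\perp$, so the derivative of $\hat w$ takes values in $T(p)$. Now differentiate $\hat w=\sum\lambda_iu_i$ and apply $E(p)$, which annihilates each $u_i(p)$. Since $Du_i=(I-u_iu_i^T)A_i$, the formula follows.

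In particular, $Dw(p)$ coincides with $A(p)$ on $T(p)$. For $x$ near $p$, the vector $w(x)$ lies in $\{u_i(x)-u_j(x)\}^\perp$, a subspace close to $T(p)$. Hence $P$ is locally the zero set of $E(p)w$, and the remaining claims follow from the implicit function theorem. ∎

**Lemma 2.3.** *Let $p$ be regular. There are $c,C>0$ and a small open neighbourhood $U$ of $p$ such that, for large $k$ with $x_k\in U$,*
$$\sigma(x_{k+1})\le\max\{\sigma(x_k)-c\alpha_k,\ C\alpha_{k+1}\}.$$

*Proof.* For $x\in U\setminus P$, the unit vector $e=w(x)/\sigma(x)$ is close to $T(p)$. Hence $e^TDw(x)e\ge2c$ for suitable $U$ and $c$. Also $\hat w_k=w(x_k)+O(\alpha_k)$.

Let $M$ be a large constant. If $\sigma(x_k)\ge M\alpha_k$, then $d_k=-e+O(1/M)$, and
$$\sigma(x_{k+1})=\|\sigma(x_k)e-\alpha_kDw(x_k)e\|+O(\alpha_k/M+\alpha_k^2)\le\sigma(x_k)-2c\alpha_k+O(\alpha_k/M+\alpha_k^2).$$
This is at most $\sigma(x_k)-c\alpha_k$ for large $M$ and $k$. If instead $\sigma(x_k)<M\alpha_k$, then $\sigma(x_{k+1})\le M\alpha_k+O(\alpha_k)\le C\alpha_{k+1}$. ∎

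Call iteration $k$ *settled* if $x_k\in U$ and $\sigma(x_k)\le C\alpha_k$. For large $k$, Lemma 2.3 has three consequences.

- A settled run stays settled while it remains in $U$.
- A run with $x_k$ close to $p$ settles after travelling a length of at most $\sigma(x_k)/c+\alpha_k$.
- In a fixed infinite run, every sufficiently late iterate in a given compact subset of $U$ is settled. To see this, go back along the run by a small fixed length. There $\sigma=o(1)$ by Lemma 2.1, so the run settles before covering that length.

**On the displacement along the efficient set.** For a regular point $q$ and $b\in\mathbb R^m$, let $W(q,b)$ be the vector tangent to $P$ at $q$ such that
$$u_i(q)^TW(q,b)=\tfrac12\Big(b_i-\sum_j\lambda_jb_j\Big)\quad\text{for all }i.$$
It exists and is unique, because $W\mapsto(u_i^TW)_i$ maps the tangent space bijectively onto $\lambda^\perp$. It is linear in $b$, and $W(q,\mathbf 1)=0$.

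Put $G=(\|\nabla f_i\|)_i$. The map $(q,s)\mapsto F(q)+sG(q)$ from $P\times\mathbb R$ to $\mathbb R^m$ has an invertible derivative at $(p,0)$. Let $\Psi$ be the $P$-component of its local inverse. Inverting the derivative gives, for $q\in P$ near $p$,
$$D\Psi(F(q))\,\big(b_i\|\nabla f_i(q)\|\big)_i=2W(q,b).\tag{5}$$
We follow the run through the points $p_k=\Psi(F(x_k))$. The map $\Psi\circ F$ is the identity on $P$, and its derivative at $q\in P$ has kernel $T(q)$.

**Lemma 2.4.** *For large settled $k$, we have $\|x_k-p_k\|=O(\alpha_k)$. The vectors $x_k-p_k$ and $d_k$ lie within $O(\alpha_k^2)$ and $O(\alpha_k)$ of $T(p_k)$, respectively, and*
$$p_{k+1}-p_k=\alpha_k^2W(p_k,b_k)+O(\alpha_k^3),\qquad b_{k,i}=d_k^TA_i(p_k)\Big(d_k+2\,\frac{x_k-x_{k(i)}}{\alpha_k}\Big).\tag{6}$$

*Proof.* The first bound follows from $\operatorname{dist}(x_k,P)=O(\alpha_k)$. The map $\Psi\circ F$ takes the same value at $x_k$ and $p_k$, so expanding it at $p_k$ gives the second bound. The third follows from (4), since $\|\hat w_k\|=O(\alpha_k)$.

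By Taylor's formula and (4),
$$f_i(x_{k+1})-f_i(x_k)=\|\nabla f_i(p_k)\|\Big(-\alpha_k\|\hat w_k\|+\tfrac12\alpha_k^2b_{k,i}\Big)+O(\alpha_k^3).$$
This increment is $O(\alpha_k^2)$. Along it, $D\Psi$ differs from $D\Psi(F(p_k))$ by $O(\alpha_k)$. Now apply (5). The term $-\alpha_k\|\hat w_k\|$ is the same for all $i$, so it drops out. ∎

When $n=m$, we have $d_k=\varepsilon_kv(p_k)+O(\alpha_k)$ with $\varepsilon_k=\pm1$. If the preceding $m$ iterations are also settled, then
$$b_{k,i}=\kappa_i(p_k)\Big(1+2\varepsilon_k\sum_{j=k(i)}^{k-1}\varepsilon_j\Big)+o(1).\tag{7}$$

**On runs that stop.** Stopping near a regular point is exceptional. There $d_k$ is close to $T(p)$, so Lemma 2.2 shows that $d_k^T\hat w_{k+1}$ is strictly increasing as a function of a small step $\alpha_k$. At most one such step gives $\hat w_{k+1}=0$. For instance, take
$$\alpha_k=(k+\xi_k)^{-1/2},\qquad\xi_k\text{ independent and uniform on }[0,1].\tag{8}$$
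Then a run started outside $P$ almost surely does not stop in $U$ at a large index.

## 3 Limits of the central descent method

### 3.1 A drift law for slowly vanishing step-sizes

By (6), the natural clock for motion along $P$ is $\sum\alpha_k^2$. Consider infinite runs $x^\nu$ of one version, and indices $k_\nu\to\infty$ such that $x^\nu_{k_\nu}$ tends to a regular point $p$. The runs may all be the same run. Let $X^\nu$ be the piecewise linear curve that passes through $x_k^\nu$ at time $\sum_{j=k_\nu}^{k-1}\alpha_j^2$.

**Theorem 3.1.** *Let $n\ge m$ and $\sum\alpha_k^2=\infty$. There is $\tau>0$ such that a subsequence of the $X^\nu$ converges uniformly on $[0,\tau]$. Every such limit $X$ is a Lipschitz curve of regular points and satisfies the following for almost every $t$.*

1. *For the full version,*
$$\dot X\in\operatorname{conv}\{W(X,\kappa(X,v)):\ v\in T(X)\text{ is a unit eigenvector of }A(X)\}.$$
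*In particular, if $n=m$, then $X$ solves the differential equation*
$$\frac{d}{dt}f_i(X)=\frac{\|\nabla f_i(X)\|}{2}\Big(\kappa_i(X)-\sum_j\lambda_j(X)\kappa_j(X)\Big),\qquad i=1,\dots,m.\tag{9}$$
2. *For the incremental version with $n=m$ odd,*
$$\dot X\in\{W(X,(c_i\kappa_i(X))_i):\ 1/m\le c_i\le m\text{ for all }i\}.$$

*Proof.* We use the following fact, proved in Appendix A.

**Auxiliary Lemma.** *Let $A$ be symmetric and positive definite. If numbers $s_j\ge0$ and unit vectors $d_j$ satisfy $s_{j+1}d_{j+1}=(s_jI-A)d_j$ for all $j\ge0$, then $\|Ad_j-(d_j^TAd_j)d_j\|\to0$.*

The runs settle after travelling a length $o(1)$. From then on, Lemma 2.4 gives $\|p_{k+1}-p_k\|=O(\alpha_k^2)$ and $\|x_k-p_k\|=O(\alpha_k)$. The runs therefore remain in a compact subset of $U$ for some time $\tau>0$. The Arzelà–Ascoli theorem, applied to the interpolated points $p_k$, gives the first assertions.

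In both parts, the set on the right of the inclusion is compact and convex, and it depends upper semicontinuously on the point. Let $X$ be differentiable at $t$. By (6), the quotient $(X(t+s)-X(t))/s$ is the limit of averages of $W(p_k,b_k)$. These averages have weights $\alpha_k^2$ and range over the iterations with times in $[t,t+s]$.

For part 2, fix $i$ and group the iterations into blocks of length $m$, each beginning with an evaluation of $\nabla f_i$. Over a block, the brackets in (7) sum to $(\sum_j\varepsilon_j)^2$. Since $m$ is odd, this number lies in $[1,m^2]$. The weights are constant on a block up to a factor $1+o(1)$. Hence the average of $b_{k,i}$ is within $O(s)+o(1)$ of the interval $\kappa_i(X(t))\,[1/m,m]$. Letting $\nu\to\infty$ and then $s\to0$ proves part 2.

For part 1, we have $b_{k,i}=d_k^TA_i(p_k)d_k$, and $d_k$ is within $O(\alpha_k)$ of $T(p_k)$. By upper semicontinuity and convexity, it suffices to show that the weighted averages of
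$$\omega_k=\|A(p_k)d_k-(d_k^TA(p_k)d_k)d_k\|$$
tend to zero. Put $s_k=\sigma(x_k)/\alpha_k\le C$. Lemmas 2.2 and 2.4 give $w(x_{k+1})=w(x_k)+\alpha_kA(p_k)d_k+O(\alpha_k^2)$, and so
$$s_{k+1}d_{k+1}=(s_kI-A(p_k))d_k+o(1).$$

Fix $\eta>0$. We claim that there is $N$ with the following property: for every large $k$ under consideration, the mean of $\omega_k,\dots,\omega_{k+l-1}$ is at most $\eta$ for some $1\le l\le N$. If not, take counterexamples with $N\to\infty$ and $k\to\infty$, and extract a diagonal subsequence. The limit is an exact sequence as in the Auxiliary Lemma, on some space $T(q)$, all of whose initial means are at least $\eta$. This is a contradiction.

Cutting the iterations into consecutive blocks of this kind bounds the weighted average of $\omega_k$ by $\eta+o(1)$. Since $\eta$ is arbitrary, part 1 follows. ∎

The proof uses each run only until it leaves an arbitrarily small fixed neighbourhood of $p$. It therefore also covers finite runs that leave this neighbourhood before stopping.

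Equation (9) says that an objective deteriorates when its level set is more curved than the weighted average. In particular, when $n=m$, a regular point can be the limit of an infinite full run only if $\kappa_1=\dots=\kappa_m$ there.

### 3.2 Global selection of an efficient point

The next two results hold from every starting point. The first places no restriction on $m$ or $n$, and it allows the limit to lie on the boundary of $P$.

**Theorem 3.2.** *Let $f_i(x)=\|x-a_i\|^2$ and $\sum\alpha_k^2=\infty$. Every infinite full run converges to the center $x^\star$ of the smallest ball containing $a_1,\dots,a_m$.*

*Proof.* Here $P=\operatorname{conv}\{a_i\}$. Put $r_i=\|x-a_i\|$ and $R=\max_ir_i$, and let $R_\star=R(x^\star)>0$. Let $h$ be the difference between $x$ and its projection onto the affine hull of $P$. A subscript $k$ denotes evaluation at $x_k$. By Lemma 2.1, the run is bounded and $h_k\to0$.

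*Step 1: a lower bound on $\sigma$.* Write $w=\sum\lambda_i(x-a_i)/r_i$ with convex weights $\lambda_i$. Set
$$\bar r=\Big(\sum\lambda_i/r_i\Big)^{-1},\qquad\pi_i=\bar r\lambda_i/r_i,\qquad q=\sum\pi_ia_i.$$
The $\pi_i$ are convex weights, $w=(x-q)/\bar r$, and $\bar r=\sum\pi_ir_i$. The mean $q$ minimizes $\sum\pi_i\|a_i-\cdot\|^2$, so
$$\bar r^2\le\sum\pi_ir_i^2=\|x-q\|^2+\sum\pi_i\|a_i-q\|^2\le\|x-q\|^2+R_\star^2.$$
Since $\|x-q\|\ge\|h\|$, we obtain
$$\sigma\ge\|h\|\big/\sqrt{R_\star^2+\|h\|^2}.\tag{10}$$

*Step 2: a lower bound on the oscillation.* Let $d_k^\parallel$ be the component of $d_k$ parallel to the affine hull. The numbers $(a_i-x_k)^Td_k$ are non-negative, and their differences determine $d_k^\parallel$ linearly. With $Q_k=\sum_if_i(x_k)$, it follows that for some constant $C_1$,
$$\alpha_k\|d_k^\parallel\|\le2C_1\alpha_k\sum_i(a_i-x_k)^Td_k=C_1(Q_k-Q_{k+1}+m\alpha_k^2).$$
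For $j<l$, put $t=\sum_{k=j}^{l-1}\alpha_k^2$. Then $\sum_{k=j}^{l-1}\alpha_k^2\|d_k^\parallel\|=O(\alpha_j(1+t))$. Moreover,
$$\|h_{k+1}\|^2\ge\|h_k\|^2-2\alpha_k\|h_k\|+\alpha_k^2(1-\|d_k^\parallel\|).$$
Summing gives, uniformly in $l$ as $j\to\infty$,
$$\sum_{k=j}^{l-1}2\alpha_k\|h_k\|\ge t-o(1)(1+t).\tag{11}$$

*Step 3: decrease of $R$.* By (1), $r_{i,k+1}^2\le r_{i,k}^2-2\alpha_k\sigma_kr_{i,k}+\alpha_k^2$. Once $2\alpha_k\le R_\star$, the right side is largest over $r_{i,k}\in[0,R_k]$ at $R_k$. Hence
$$R_{k+1}^2\le R_k^2-2\alpha_k\sigma_kR_k+\alpha_k^2.$$
Fix $\eta>0$, and suppose that $R_k\ge(1+2\eta)R_\star$ for $j\le k<l$, with $j$ large. By (10), $\sigma_kR_k\ge(1+\eta)\|h_k\|$ for these $k$. Then (11) yields
$$R_l^2\le R_j^2-\tfrac\eta2t+o(1).$$
Thus every late excursion above $(1+2\eta)R_\star$ ends. Each subsequent excursion begins within one step of this level, so it exceeds the level by only $o(1)$. Since $\eta$ is arbitrary, $R_k\to R_\star$. The function $R$ has the unique minimizer $x^\star$, so $x_k\to x^\star$. ∎

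If $x_k$ is outside the affine hull of the $a_i$, at most one value of $\alpha_k$ places $x_{k+1}$ in that hull. With the steps (8), a run from any point outside the hull is therefore almost surely infinite, and it converges to $x^\star$.

For comparison, the stream lines of multi-objective steepest descent end at the projection of the starting point onto $P$. The usual iteration for the enclosing ball [2] must identify the farthest point, whereas central descent uses only the directions to the points.

Now let $m=n=2$. The set $P$ is an arc from $a_1$ to $a_2$ along which $f_1$ strictly increases. All its other points are regular, with $\lambda=(\frac12,\frac12)$. Equation (6) gives
$$f_1(p_{k+1})-f_1(p_k)=\tfrac14\alpha_k^2\|\nabla f_1(p_k)\|\,(b_{k,1}-b_{k,2})+O(\alpha_k^3).\tag{12}$$
The accumulation set of an infinite run is connected, because the run is bounded and its steps vanish.

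**Theorem 3.3.** *Let $m=n=2$ and $\sum\alpha_k^2=\infty$. Every accumulation point of an infinite full run is a regular point at which $\kappa_1=\kappa_2$. If there are only finitely many such points, the run converges to one of them.*

*Proof.* Let $p$ be regular with $\kappa_1(p)>\kappa_2(p)$, and let $I$ be a short closed interval centered at $f_1(p)$. Late iterates with $f_1(x_k)\in I$ are near $p$ and settled. For them, $f_1(x_k)=f_1(p_k)+o(1)$, and (12) shows that $f_1(p_k)$ increases by at least a fixed multiple of $\alpha_k^2$.

So $f_1(x_k)$ cannot stay in $I$ forever, and it can decrease by only $o(1)$ during a stay in $I$. After a late visit near $f_1(p)$, it leaves through the upper end of $I$ and never returns near $f_1(p)$. Hence $p$ is not an accumulation point. The case $\kappa_1(p)<\kappa_2(p)$ is symmetric.

Near $a_1$, the curvature $\kappa_1\ge\ell/\|\nabla f_1\|$ tends to infinity while $\kappa_2$ stays bounded. By connectedness, $a_1$ can be an accumulation point only if $x_k\to a_1$. Suppose that this happens. Since $w=(u_1+u_2)/2$, we have
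$$u_1(x_k)^Td_k=u_2(x_k)^Td_k=-\sigma_k,\qquad u_1(x_{k+1})^Td_k\le2\sigma_{k+1}+\sigma_k+O(\alpha_k).$$
Strong convexity and $\nabla f_1(x_k)\to0$ now give
$$\ell\alpha_k\le(\nabla f_1(x_{k+1})-\nabla f_1(x_k))^Td_k\le o(1)(\sigma_k+\sigma_{k+1}+\alpha_k).$$
Therefore $(\sigma_k+\sigma_{k+1})/\alpha_k\to\infty$. By (3), $f_2(x_{k+2})\le f_2(x_k)-\alpha_k^2$ for all large $k$. This is impossible because $f_2$ is bounded from below. The point $a_2$ is excluded in the same way, and the last assertion follows from connectedness. ∎

### 3.3 Convergence of the incremental method for cube-summable step-sizes

For $m=n=2$, call a regular point *oblique* if $P$ is not perpendicular to the level curves there. At such a point, outdated gradients cancel the drift. The incremental method has two patterns of oscillation, which push it in opposite directions along $P$, and the motion caused by either pattern brings on the other.

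**Theorem 3.4.** *Let $m=n=2$ and $\sum\alpha_k^3<\infty$. For every oblique point $p$ and every $\eta>0$ there is $\delta>0$ with the following property: an infinite incremental run with $\|x_k-p\|\le\delta$ at some $k\ge1/\delta$ converges to a point within $\eta$ of $p$. If all but finitely many points of $P$ are oblique, every infinite incremental run converges.*

*Proof.* By obliqueness, $P$ has a local parametrization $\gamma$ with $\gamma'^Tv(\gamma)=-1$. Take $U$ small enough to use it, and write
$$p_k=\gamma(N_k),\qquad v_k=v(p_k),\qquad S_k=(x_k-p_k)^Tv_k,\qquad\theta_k=S_k/\alpha_k.$$
We consider large settled $k$. For these, $|\theta_k|\le B$ for a fixed integer $B$.

*Step 1: two identities.* We have
$$S_{k+1}-S_k=\alpha_kd_k^Tv_k-(p_{k+1}-p_k)^Tv_k+(x_{k+1}-p_{k+1})^T(v_{k+1}-v_k).$$
The unit vectors $d_k$ and $\varepsilon_kv_k$ differ by $O(\alpha_k)$, so $d_k^Tv_k=\varepsilon_k+O(\alpha_k^2)$. Also $N_{k+1}-N_k=O(\alpha_k^2)$. Therefore
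$$S_{k+1}-S_k=\varepsilon_k\alpha_k+(N_{k+1}-N_k)+O(\alpha_k^3).\tag{13}$$
If $k-1$ is also settled, Lemma 2.4 gives $x_{k(i)}=p_k+S_{k(i)}v_k+O(\alpha_k^2)$. Expanding $u_i$ at $p_k$, we get
$$2\hat w_k^Tv_k=\kappa_1(p_k)S_{k(1)}+\kappa_2(p_k)S_{k(2)}+O(\alpha_k^2).\tag{14}$$
The sign of this quantity is $-\varepsilon_k$, and $\{k(1),k(2)\}=\{k-1,k\}$.

*Step 2: the two patterns.* Fix $\eta_0>0$ such that $4\eta_0(\kappa_1+\kappa_2)\le\min(\kappa_1,\kappa_2)$ near $p$. Let $k$ be even, and let the preceding $B+5$ iterations be settled. Suppose that $\theta_k$ is within $\eta_0$ of an integer.

By (13), $\theta_{j+1}=\theta_j+\varepsilon_j+o(1)$. So for $k-B-5\le j\le k+2$, the number $\theta_j$ is within $2\eta_0$ of an integer $z_j$, and $z_{j+1}=z_j+\varepsilon_j$. As $z_{j-1}$ and $z_j$ are consecutive integers, (14) gives
$$\varepsilon_j=-\operatorname{sign}(z_{j-1}+z_j).$$
Under this rule $z_j$ moves to zero and then repeats the cycle $0,1,0,-1$. It has entered this cycle by iteration $k-1$.

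In (7), the objective just evaluated has factor $1$. The other objective has factor $3$ when $z_j=0$, and factor $-1$ when $z_j=\pm1$. Over two iterations, the objective evaluated at the zeros thus has total factor $0$, and the other has total factor $4$. Since $\nabla f_2$ is evaluated at even iterations,
$$b_k+b_{k+1}=\begin{cases}(4\kappa_1,0)+o(1)&\text{if }z_k\text{ is even},\\(0,4\kappa_2)+o(1)&\text{if }z_k\text{ is odd}.\end{cases}$$
The function $f_1\circ\gamma$ is strictly monotone. By (12), $\Delta_k=N_{k+2}-N_k$ therefore has one sign when $\theta_k$ is within $\eta_0$ of an even integer, and the opposite sign when it is within $\eta_0$ of an odd integer.

*Step 3: a bound on the total displacement.* Put $\rho_k=\alpha_k^3+\alpha_k-\alpha_{k+2}$. Since $\varepsilon_k+\varepsilon_{k+1}$ is even, (13) gives
$$\theta_{k+2}\equiv\theta_k+\Delta_k/\alpha_k+O(\rho_k/\alpha_k)\pmod2.$$
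Choose a smooth $2$-periodic function $\chi\ge0$ of mean $1$, supported in those intervals of Step 2 on which $\Delta_k<0$. Let $H$ be a primitive of $1-\chi$, which is also $2$-periodic. Using $\Delta_k=O(\alpha_k^2)$, Taylor's formula gives, for even $k$,
$$\alpha_{k+2}H(\theta_{k+2})-\alpha_kH(\theta_k)=(1-\chi(\theta_k))\Delta_k+O(\rho_k)\ge\Delta_k-O(\rho_k).$$
Summing bounds $\sum\Delta_k$ from above. Supporting $\chi$ in the other intervals bounds it from below. Thus, if $j$ is at least $B+5$ iterations after settling, then for as long as the run remains in $U$,
$$|N_l-N_j|=O\Big(\alpha_j+\sum_{k\ge j}\alpha_k^3\Big),\qquad l\ge j.$$

For small $\delta$, the run settles as close to $p$ as we wish. The last bound then keeps it in $U$ and shows that it converges within $\eta$ of $p$.

Finally, a non-convergent run has a connected, hence infinite, accumulation set. Under the last hypothesis that set contains an oblique point, which contradicts the first assertion. ∎

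**Example.** The figures of [12] use $f_1=(x_1+2)^2+3x_2^2$ and $f_2=3x_1^2+(x_2+2)^2$. Solving $\nabla f_1=-s\nabla f_2$ for $s>0$ gives
$$x(s)=\Big(\frac{-2}{1+3s},\frac{-2s}{3+s}\Big),\qquad v\parallel(1+3s,\,3+s),\qquad\frac{\kappa_1}{\kappa_2}=\frac{7+6s+3s^2}{s(3+6s+7s^2)}.$$
The curvatures agree exactly when $(s-1)(7s^2+10s+7)=0$, that is, at $s=1$. The product $x'(s)^Tv$ is proportional to $\frac1{1+3s}-\frac1{3+s}$, so every other regular point is oblique.

Take $\alpha_k=1/\sqrt k$. Every infinite full run converges to $(-\frac12,-\frac12)$, whatever its starting point. Every infinite incremental run also converges. But if it starts near an oblique point with small enough steps, its limit is near that point.

### 3.4 Non-convergence for strongly convex objectives

**Theorem 3.5.**
1. *Let $Z$ be a smooth vector field on $\mathbb R^{m-1}$ and let $K\subset\mathbb R^{m-1}$ be compact. There are $m$ objectives on $\mathbb R^m$ for which $K\times\{0\}$ consists of regular points and (9) reads $\dot y=Z(y)$ on $K$.*
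2. *For every odd $m\ge3$ there are $m$ objectives on $\mathbb R^m$ and a regular point $p$ with the following property. Whenever $\sum\alpha_k^2=\infty$, there is $\delta>0$ such that no infinite run, full or incremental, with $k_0\ge1/\delta$ and $\|x_{k_0}-p\|\le\delta$ converges.*

*Proof.* We first show that the curvatures can be prescribed. Choose a simplex with vertices $a_1,\dots,a_m\in\mathbb R^{m-1}$ that contains $K$ in its interior, and put $r_i=\|y-a_i\|$. Suppose that smooth functions $\kappa_i>1/r_i$ are given near $K$. Take smooth, compactly supported functions $\beta_i\ge0$ equal to $r_i\kappa_i-1$ on $K$, and set
$$f_i(y,h)=\|y-a_i\|^2+h^2+\beta_i(y)\psi(h).$$
Here $\psi$ is smooth, equals $h^2$ near zero, has a bounded second derivative, and satisfies $|\psi|,|\psi'|\le\eta$ and $\psi''\ge-\eta$. To obtain it, choose $\psi_0$ equal to $h^2$ near zero, with $\psi_0'$ compactly supported and $\psi_0''\ge-\eta$. Then put $\psi(h)=\epsilon^2\psi_0(h/\epsilon)$ for small $\epsilon$.

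For small $\eta$, the Hessians of the $f_i$ are bounded and at least $I$. Since $\nabla f_i(y,0)=(2(y-a_i),0)$, the minimizers of the weighted sums form the simplex in $\{h=0\}$. This simplex is $P$, and its interior points are regular. The map $W$ does not depend on the $\beta_i$. The curvatures are $(1+\beta_i)/r_i$, which equal $\kappa_i$ on $K$.

For part 1, choose $\kappa_i=M+2u_i^TZ$ with $M$ large. Then $\sum\lambda_i\kappa_i=M$, so $W(y,\kappa)=Z(y)$.

For part 2, let $K=\{1\le\|y\|\le5\}$. As $m-1$ is even, there is an orthogonal skew-symmetric matrix $J$ on $\mathbb R^{m-1}$. Take a smooth function $\phi$ equal to $0$ on $[0,2]$ and to $\pi$ on $[4,\infty)$, and define
$$Z(y)=\cos\phi(\|y\|)\,y+\sin\phi(\|y\|)\,Jy.$$
This field does not vanish on $K$.

Let $\zeta_i(y)=Z(y)^TW(y,\mathbf e_i)$, where $\mathbf e_i$ are the coordinate vectors of $\mathbb R^m$. The vectors $W(y,\mathbf e_i)$ span $\mathbb R^{m-1}$ and sum to zero. Hence there are $\zeta,B>0$ such that $\max_i\zeta_i\ge\zeta$ and $|\zeta_i|\le B$ on $K$. Choose $M$ with $\zeta e^{M\zeta}/m>m^2B$. Prescribe $\kappa_i=M'e^{M\zeta_i}$, where $M'$ is large enough that $\kappa_i>1/r_i$. For all $c_i\in[1/m,m]$,
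$$Z^TW(y,(c_i\kappa_i)_i)=\sum_ic_i\kappa_i\zeta_i\ge M'\big(\zeta e^{M\zeta}/m-m^2B\big)>0.$$
By Theorem 3.1, every limit curve of either version satisfies
$$Z(X)^T\dot X>0\quad\text{almost everywhere while }X\in K.\tag{15}$$

Take $p\in P$ with $\|p\|=3$. We claim that, for small $\delta$, every run started as in the statement has $y_k\in K$ throughout. If not, there are runs with $k_0\to\infty$ and $x_{k_0}\to p$ that leave $K$, say through the outer sphere. Let $k_\nu$ be the last index before the first exit at which $\|y_k\|\le9/2$.

By Lemma 2.1, a subsequence of the points $x^\nu_{k_\nu}$ tends to a regular point of norm $9/2$. The corresponding limit curve satisfies $\|X(t)\|\ge9/2=\|X(0)\|$ for small $t$. But $Z(y)=-y$ there, so (15) says that $\|X\|$ strictly decreases, a contradiction. The inner sphere is treated in the same way at radius $3/2$, where $Z(y)=y$. This proves the claim.

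If such an infinite run converged, its tails would have a constant limit curve in $K$. This contradicts (15). ∎

The proof gives one value of $\delta$ for all realizations of the steps (8), and it confines the runs near a compact set of regular points. With those steps, a run started outside $P$ is therefore almost surely infinite. Thus the subsequential guarantee of [12] cannot be strengthened to convergence of the iterates, even for three smooth, strongly convex objectives in $\mathbb R^3$.

## 4 Discussions

Scale invariance does not make central descent indifferent among efficient points. With square-summable steps, its limit is tied to the starting point by Lemma 2.1. With more slowly vanishing steps, the full version compares the objectives through the curvature of their level sets. This comparison selects the minimax point for distance objectives and a point of equal curvature for two objectives in the plane. In general, it need not select any point.

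The incremental version is also more than a cheaper approximation of the full one. The error in its stored gradients tends to zero, but it has the same order as the oscillation that causes the drift. For $\alpha_k=k^{-\gamma}$ with $1/3<\gamma\le1/2$, the two versions can have different limits even on the quadratic example of [12].

**Future work.** Theorem 3.1 concerns regular points, and for $n>m$ it gives an inclusion rather than an equation. The inclusion cannot be restricted to the top eigenvector for all runs. Indeed, adding the term $Mx_{n+1}^2$ to every objective, with $M$ large, creates a new top eigenvector without changing the runs in $\{x_{n+1}=0\}$. Small random perturbations may select the top eigenvector, as they do in [1], but we have not proved this. For the incremental version, the exact drift when $m\ge3$ remains open, as does the sharpness of the condition $\sum\alpha_k^3<\infty$ in Theorem 3.4.

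## A Proof of the Auxiliary Lemma

We use Theorem 3.1 of [1], which states the following. Let $A$ be positive definite with a simple largest eigenvalue $\theta_1$ and corresponding unit eigenvector $v_1$. Suppose that $z_{j+1}=z_j-Az_j/\|z_j\|$ and $v_1^Tz_j\ne0$ for all $j$. Then there are $c\in(0,1)$ and $\varepsilon=\pm1$ such that $z_{2j}\to c\varepsilon\theta_1v_1$ and $z_{2j+1}\to(c-1)\varepsilon\theta_1v_1$.

Put $z_j=s_jd_j$.

**Case 1: $s_j>0$ for all large $j$.** For these $j$, the vectors $z_j$ follow the recursion above. Each step multiplies the component in each eigenspace by a scalar. Discard the components that eventually vanish, and restrict $A$ to the span of the remaining ones. On this span the eigenvalues are simple, and the top component never vanishes after some index. If the span is a line, there is nothing to prove. Otherwise the cited theorem shows that $d_j$ approaches $\{\pm v_1\}$.

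**Case 2: $s_j=0$ for infinitely many $j$.** For an eigenvalue $\theta$, let $E_\theta$ be the orthogonal projector onto the eigenspaces with eigenvalues at most $\theta$. For $0<t\le\theta$ we have $|s_j-t|\le\max(s_j,\theta)$, with strict inequality if $s_j>0$. Hence $\|E_\theta z_j\|\le\theta$ implies
$$\|E_\theta z_{j+1}\|\le\max(s_j,\theta)\,\|E_\theta d_j\|\le\theta,$$
and it implies $\|E_\theta z_{j+1}\|<\theta$ if $s_j>0$. Let $j_0$ be the first index with $s_{j_0}=0$. By induction, $\|E_\theta z_j\|\le\theta$ for all $j\ge j_0$ and all eigenvalues $\theta$.

Suppose that $s_{j+2}=0$ with $j\ge j_0$. Then $d_{j+1}$ is an eigenvector with eigenvalue $\theta=s_{j+1}$, so $\|E_\theta z_{j+1}\|=\theta$. This forces $s_j=0$. Consequently $d_j=-s_{j+1}A^{-1}d_{j+1}$ is an eigenvector too. Repeating this argument backwards from arbitrarily late zeros shows that every $d_j$ with $j>j_0$ is an eigenvector. ∎
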